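# A Minimum Driver Theorem for Positive Causal Bayesian Networks on Arbitrary DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

How many variables of a Causal Bayesian Network (CBN) must be intervened on to turn a likely outcome into an almost certain one? We study this question on an arbitrary DAG with $n$ intervenable variables. The number of values per variable, a lower bound $\eta>0$ on all conditional probabilities, and a positive lower bound on the probability of the target are fixed. Drivers are chosen in advance, with knowledge of the network and the target, and may observe their ancestors.

We introduce a graph parameter $\sigma_b$, the weight of a heaviest "thick path," which is computable in polynomial time for fixed $b$. For every $\delta>0$ there are $b$ and $\varepsilon>0$ such that, on every large DAG: (i) under every such parametrization, some target needs $n-\sigma_b-\delta n$ drivers to reach probability $1-\varepsilon$, and (ii) under the uniform parametrization, $n-\sigma_b+\delta n$ drivers make any target certain. This gives a sharp threshold on every causal structure in the uniform case. For every binary $\eta$-positive parametrization, the number of variables that can be left alone lies, up to $\delta n$, between $\eta h$ and $2h$, where $h$ is the number of nodes on a longest directed path.

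## 1 Introduction

A central result on the control of linear networks says that the minimum number of drivers can be read from the graph, through a maximum matching (Lin 1974; Liu, Slotine, and Barabási 2011). Nobandegani and Psaromiligkos (2015) sought a counterpart for CBNs. They arranged intervention policies in a hierarchy whose top level, class-$\infty$, lets each driver observe all of its ancestors. Their algorithm $\mathcal C^*$ returns a driver set that is sufficient for every parametrization.

When the target depends directly on $n$ intervenable variables, $\mathcal C^*$ returns all of them, whatever the causal structure among them. The proof that none can be dropped uses deterministic mechanisms under which the desired state has probability zero. This leaves open the question closest to the linear theory: *if the mechanisms are noisy and the desired state is not rare, how many drivers are needed, and which feature of the graph decides that number?*

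We show that the deciding feature is a path. Let the permitted failure probability tend to zero after $n$ tends to infinity. Then a constant fraction of the variables can be left alone exactly when one directed path visits a constant fraction of them. This holds for all parametrizations bounded away from zero. For uniform mechanisms we determine the fraction itself, on every DAG. It is given by a heaviest path whose steps are small groups of variables, each weighted by a linear program.

The main work is the lower bound. It must defeat all driver sets with a single target, on a graph that may contain parallel branches at many scales.

## 2 Notation and Terminology

Let $G$ be a DAG on a set $V$ of $n$ intervenable variables with values in $\mathbb Z_q$, where $q\ge2$. A CBN on $G$ is *$\eta$-positive* if every entry of every Conditional Probability Distribution (CPD) is at least $\eta$. It is *uniform* if every entry is $1/q$.

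A *target* is an event $F\subseteq\mathbb Z_q^V$. Equivalently, it is the state $\mathbf o=1$ of an extra, non-intervenable node that indicates $F$. We write $\mu$ for the uniform measure and $[m]$ for $\{1,\dots,m\}$.

An *intervention* selects a set of *drivers* and gives each a possibly stochastic policy depending on its ancestors in $G$. The other variables are *free*, and $U$ denotes their set. These are the class-$\infty$ policies, so our lower bounds also hold for every lower class.

We write $u\prec v$ if $u$ is a proper ancestor of $v$, and $B\prec B'$ if this holds for all $u\in B$ and $v\in B'$. Subsets of $V$ carry the induced order. Let $h$ be the size of a longest chain. Sorting the nodes by the longest chain ending at them partitions $V$ into $h$ antichains, called *layers* (Mirsky 1971).

**Def. (Schedule):** A *schedule* is a sequence $W_1,\dots,W_r$ of disjoint subsets of $V$ in which no member of a later set is an ancestor of a member of an earlier one.

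**Lemma 1. (Restriction):** *Fix a schedule and an intervention on an $\eta$-positive CBN. There is a random variable $\xi$ with the following property. Given $\xi$ and the values on $W_1,\dots,W_{i-1}$, the variables of $W_i$ form a Bayesian network for their induced order. In it, each driver is a function of its ancestors in $W_i$, and each free variable has CPD entries at least $\eta$.*

**Proof:** Write each variable as a function of its ancestors and its own independent noise. Let $\xi$ collect all noises except those of the free scheduled variables. Given $\xi$, repeated substitution expresses each variable through its scheduled ancestors and, if it is free and scheduled, its own noise. The scheduled ancestors of $W_i$ lie in $W_1,\dots,W_i$, and the values on the earlier sets do not involve the noises of $W_i$. ∎

## 3 Motivating Example

Take two fair bits and the target "the bits agree." If one bit is an ancestor of the other, a single driver makes the target certain. Otherwise both must be drivers. A variable can thus be left alone when a descendant is able to compensate for it.

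Now consider three structures on $n$ fair bits:

- **(a)** one directed path;
- **(b)** two unconnected paths of $n/2$ nodes each;
- **(c)** a ladder of $n/2$ pairs, in which both members of each pair point to both members of the next.

Theorem 1 will show that the hardest targets require, asymptotically, the driver fractions $1/2$, $3/4$ and $5/8$, respectively.

Structures (b) and (c) have the same longest path, so the exact answer needs more than $h$. Informally, in (b) a target can combine the two paths in a way that neither can see, and one path has to be driven almost entirely. In (c), each pair is seen by everything after it, and both of its members contribute savings.

## 4 Spare Sets

### 4.1 The Value of a Block

Let $B$ be a finite ordered set and $U\subseteq B$. A *strategy* assigns to each $v\in B\setminus U$ a function of its ancestors in $B$. Each choice of values on $U$ then produces an *outcome* in $\mathbb Z_q^B$.

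**Def. (Spare, Exposes):** $U$ is *spare* for $F$ if some strategy has all of its outcomes in $F$. It *exposes* $D$ if it is not spare for the complement of $D$, that is, if every strategy has an outcome in $D$.

**Def. (Value):** A random subset $\mathbf U$ of $B$ is *admissible* if
$$\mathbb P(\mathbf U\text{ is spare for }F)\ge\mu(F)\qquad\text{for all }F\subseteq\mathbb Z_q^B .$$
The *value* $\sigma(B)$ is the maximum of $\mathbb E|\mathbf U|$ over admissible $\mathbf U$.

Equivalently, admissibility says that $\mathbb P(\mathbf U\text{ exposes }D)\le\mu(D)$ for all $D$. This is a finite linear program, and $\mathbf U=\varnothing$ is feasible. Put
$$c_2=2,\qquad c_q=\sum_{k\ge1}\frac{k^k}{k!\,q^k}=\frac1q+O(q^{-2})\quad(q\ge3).$$

**Lemma 2. (Properties of the Value):**

1. *For disjoint $B$ and $B'$, $\sigma(B\cup B')\le\sigma(B)+\sigma(B')\le\sigma(B)+|B'|$.*
2. *If $B_1\prec\dots\prec B_r$ are subsets of $V$, a union of independent admissible subsets of the $B_i$ is admissible for $V$.*
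3. *A single node has value $1/q$. Every antichain has value at most $c_q$.*

**Proof:** (1) Take a strategy on $B\cup B'$, set the free variables of $B'$ to zero, and substitute. This gives a strategy on $B$. Hence, if $U\cap B$ exposes $D$, then $U$ exposes $D\times\mathbb Z_q^{B'}$. Admissible sets therefore restrict to admissible sets.

(2) Let $B\prec B'$, and let $F_y$ be the section of $F$ at $y\in\mathbb Z_q^B$. For $U'\subseteq B'$ put $F(U')=\{y:U'\text{ is spare for }F_y\}$. If $U$ is spare for $F(U')$, then $U\cup U'$ is spare for $F$, because every driver in $B'$ sees $y$. For independent admissible sets this has probability at least
$$\mathbb E\,\mu(F(\mathbf U'))=\mathbb E_y\,\mathbb P(\mathbf U'\text{ is spare for }F_y)\ge\mu(F).\tag{1}$$
Now use induction on $r$. Variables outside the $B_i$ are set to constants whose section has density at least $\mu(F)$.

(3) For one node, the binding constraint is $\mathbb P(\mathbf U=\varnothing)\ge1-1/q$.

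On an antichain, strategies are constants. Assign its members independently and uniformly to $k$ buckets, and let $D$ require each bucket's sum in $\mathbb Z_q$ to equal an independent uniform value. Then $\mathbb E\mu(D)=q^{-k}$. A fixed set of at least $k$ nodes meets every bucket, and so exposes $D$, with probability at least $k!/k^k$. Every admissible set thus has
$$\mathbb P(|\mathbf U|\ge k)\le \frac{k^k}{k!\,q^k}.$$
Summing proves the claim for $q\ge3$.

For $q=2$, keep this bound for $k=1,2$. For $k\ge3$, let $D$ solve $k$ uniformly random affine equations over $\mathbb F_2$. Any $k$ given columns are independent with probability $\prod_{i\le k}(1-2^{-i})>1/4$, so $\mathbb P(|\mathbf U|\ge k)\le4\cdot2^{-k}$. The total is at most $\frac12+\frac12+1=2$. ∎

### 4.2 Thick Paths

**Def. (Thick Path):** A *$b$-thick path* is a sequence $B_1\prec\dots\prec B_r$ of nonempty sets of size at most $b$. Its weight is $\sum_i\sigma(B_i)$. The largest weight in $G$ is denoted by $\sigma_b(G)$.

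Applying Lemma 2 to a longest chain and to the layers gives
$$h/q\le\sigma_b(G)\le\sigma(V)\le c_qh.\tag{2}$$

For $q=2$, an incomparable pair has value $3/4$. Indeed, parity forces $\mathbb P(|\mathbf U|\ge1)\le1/2$, and a three-point target forces $\mathbb P(|\mathbf U|=2)\le1/4$. Taking sizes $0,1,2$ with probabilities $\frac12,\frac14,\frac14$ is admissible. So, for fixed $b\ge2$ and large $n$, examples (a), (b) and (c) have $\sigma_b=n/2$, $n/4$ and $3n/8$. For (b), note that a thick path with two or more blocks stays within one of the two paths.

## 5 The Number of Drivers: Formalization

Fix a CBN and $p\in(0,1)$. Let $\mathrm{dr}_\varepsilon$ be the least $k$ such that every target with $\mathbb P(F)\ge p$ can be given probability at least $1-\varepsilon$ by an intervention with at most $k$ drivers. The drivers and their policies may depend on the target. Clearly $\mathrm{dr}_\varepsilon\le\mathrm{dr}_0$.

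**Theorem 1.** *Fix $q\ge2$, $0<\eta\le1/q$, and $p,\delta\in(0,1)$. There are $b$, $n_0$ and $\varepsilon>0$ such that the following hold for every DAG $G$ with $n\ge n_0$ nodes.*

*(a) Every $\eta$-positive CBN on $G$ has*
$$\mathrm{dr}_\varepsilon\ge n-\sigma_b(G)-\delta n\ge n-c_qh-\delta n .$$

*(b) The uniform CBN on $G$ has*
$$\mathrm{dr}_0\le n-\sigma_b(G)+\sqrt{bn\ln(1/p)} .$$

*(c) Every $\eta$-positive CBN on $G$ has*
$$\mathrm{dr}_0\le n-\eta h+\sqrt{h\ln(1/p)} .$$

*Parts (b) and (c) hold for all $b$ and $n$.*

For uniform mechanisms, (a) and (b) give a sharp threshold on every DAG. They also show that tolerating a vanishing error saves only a vanishing fraction of drivers over certain control. For general mechanisms, (a) and (c) give a structural criterion.

**Corollary 1.** *Fix $q,\eta,p$, and take any sequence of $\eta$-positive CBNs with $n\to\infty$. Then*
$$\lim_{\varepsilon\to0}\ \liminf_{n\to\infty}\ \mathrm{dr}_\varepsilon/n=1\quad\text{if and only if}\quad h/n\to0 .$$

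## 6 The Number of Drivers: Algorithm

Form a graph whose nodes are the nonempty sets $B\subseteq V$ of size at most $b$. Give $B$ the weight $\sigma(B)$, and draw an arc from $B$ to $B'$ when $B\prec B'$. This graph is acyclic, and its heaviest path has weight $\sigma_b(G)$. For fixed $b$ and $q$, the weights come from a finite table. Dynamic programming then takes $O(n^{2b})$ steps once the ancestor relation is known. Only the structure of the CBN is consulted.

### 6.1 Justification

**On Sufficiency (proof of (b) and (c)):** Take a heaviest $b$-thick path, and let $\mathbf U$ be the union of independent optimal admissible subsets of its blocks. By Lemma 2, $\mathbf U$ is spare for $F$ with probability at least $p$. Since $\sum_i|B_i|^2\le bn$, Hoeffding's inequality gives
$$\mathbb P\Big(|\mathbf U|\le\sigma_b(G)-\sqrt{bn\ln(1/p)}\Big)\le p^2<p .$$
Some spare set is therefore large enough for (b).

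For (c), take a longest chain. Fix the noises of all other variables so that $F$ keeps probability at least $p$. Make those variables drivers that follow the resulting deterministic mechanisms. The target becomes an event on the chain, whose successive conditional laws are $\eta$-positive.

Put each chain variable in $\mathbf U$ independently with probability $\eta$. For one variable, the probability of being spare is $1-\eta$ for every nonempty proper set of values. This is at least the probability of that set under any $\eta$-positive law. The calculation (1), with $y$ drawn from the law of the first variable, shows by induction that $\mathbf U$ is spare with probability at least $p$. Hoeffding's inequality finishes the proof as before. ∎

## 7 On the Minimality of the Number of Drivers

We prove (a) by building a bounded number of checks. Each rarely objects in the non-intervened network, and the target is the event that none objects. We need three lemmas.

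**Def. (Alarm Sequence):** Fix an integer $K$ and $\theta,\gamma\in(0,1)$. An *alarm sequence* is a sequence $A_1,\dots,A_N$ of subsets of $[K]$, each of size at most $\theta K/128$. A random alarm sequence is *live* at $i$ if, almost surely,
$$\mathbb P(k\in A_i\mid A_1,\dots,A_{i-1})\ge\gamma\qquad\text{for every }k\in[K].$$

**Lemma 3. (Veto):** *For all $K,\theta,\gamma$ and $\beta>0$ there are $\varepsilon>0$ and $N_0$ with the following property. For $N\ge N_0$ and any law $\mathbb P_0$ on alarm sequences of length $N$, there is a set $\mathcal V$ of sequences such that $\mathbb P_0(\mathcal V)\le\beta$, while every random alarm sequence with at least $\theta N$ live positions lies in $\mathcal V$ with probability at least $\varepsilon$.*

The proof is in the Appendix. The essential point is that $\varepsilon$ does not depend on $N$.

**Lemma 4. (Window Test):** *For all $q,b,\delta$ there are $C,c>0$ with the following property. Let a set $W$ of $t$ variables be cut, in topological order, into blocks $B_i$ of size $b$. Then some $D\subseteq\mathbb Z_q^W$ with $\mu(D)\le Ce^{-ct}$ is exposed by every $U\subseteq W$ with $|U|>\sum_i\sigma(B_i)+\delta t$.*

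**Proof:** Each block is one of finitely many orders on $[b]$, its *type*. For each type $B$, linear programming duality gives a real $z_B$ and numbers $y_{B,E}\ge0$, indexed by $E\subseteq\mathbb Z_q^b$, such that
$$|U'|\le z_B+\sum_Ey_{B,E}\,\mathbf 1[U'\text{ exposes }E]\quad\text{for all }U'\subseteq B,$$
$$z_B+\sum_Ey_{B,E}\,\mu(E)=\sigma(B).$$
Let $\zeta=\delta/(1+\sum_{B,E}y_{B,E})$, and let $N_B$ count the blocks of type $B$. Define $D$ as the event that, for some $B$ and $E$, at least $\mu(E)N_B+\zeta t$ blocks of type $B$ take a value in $E$. Hoeffding's inequality gives $\mu(D)\le Ce^{-2\zeta^2t}$.

Suppose a strategy with free set $U$ avoids $D$, and fix $B$ and $E$. Once the earlier blocks have values, the strategy restricts to a strategy on the next block. Going through the blocks in order, we can thus reach $E$ in every type-$B$ block in which $U$ exposes $E$. There are therefore fewer than $\mu(E)N_B+\zeta t$ such blocks. Summing the dual inequalities gives $|U|\le\sum_i\sigma(B_i)+\delta t$. ∎

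The next lemma is the standard existence argument for two-source extractors (Chor and Goldreich 1988).

**Lemma 5. (Two Sources):** *For all $q,K\ge2$ and $\lambda>0$ there are integers $a$ and $L_0\ge a$ with the following property. For $\ell\ge L_0$ and $r=\lfloor\ell/a\rfloor$, there is a map $f:\mathbb Z_q^\ell\times\mathbb Z_q^\ell\to[K]^r$ such that, for independent inputs with all point probabilities at most $e^{-\lambda\ell}$, each output coordinate takes each value with probability at least $1/(3K)$ given the earlier coordinates.*

**Proof:** Put $M=\lfloor e^{\lambda\ell}\rfloor$, and choose $a$ so that $K^r\le\sqrt M$ for large $\ell$. Each input is a mixture of uniform distributions on $M$-element sets. Choose $f$ uniformly at random. On a given product of two such sets, a given output has frequency outside $[\frac12K^{-r},\frac32K^{-r}]$ with probability at most $2e^{-M^{3/2}/12}$. There are at most $q^{2\ell M}K^r$ choices to consider, so for large $\ell$ some $f$ has all these frequencies in that interval. Taking ratios gives the claim. ∎

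**Proof of Theorem 1(a):** We obtain the error term $47\delta n$; rescaling $\delta$ gives the statement. Fix a topological order of $V$.

A *check* consists of a schedule, a unit $a$, parameters $K,\theta,\gamma$, and a rule by which each set of the schedule emits alarms as a function of its values. At most $n/a$ alarms are emitted, and we pad with empty alarms to length $\lfloor n/a\rfloor$. An intervention *trips* the check if at least $\theta n/a$ alarms are live. It suffices to verify liveness under the conditioning of Lemma 1, and then average.

The checks below depend only on $G$ and on $q,\eta,\delta$. Their number is bounded, and their parameters range over a finite set, independently of $G$. Apply Lemma 3 to each check, with $\mathbb P_0$ the non-intervened law and $\beta=(1-p)/(\text{number of checks})$. Let $F$ be the event that no alarm sequence lies in its veto set.

Then $\mathbb P(F)\ge p$, and for a suitable constant $\varepsilon>0$, an intervention that trips a check gives $F$ probability below $1-\varepsilon$. It remains to define the checks and to show that
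$$|U|\le\sigma_b(G)+47\delta n\tag{3}$$
whenever none is tripped.

**Step 1: Reduction to boundedly many chains.** Put $K_1=\lceil128/\delta\rceil$, $a_1=\lceil K_1/\delta\rceil$ and $w=\lceil a_1/\delta\rceil$. Remove a longest remaining chain $w$ times, obtaining $C_1,\dots,C_w$. The remainder has at most $n/w$ layers. Cut each of them into groups of size $a_1$, leaving at most $\delta n$ nodes over in total.

The groups, taken layer by layer, form a schedule. Each emits the singleton containing the sum of its values, read as integers, modulo $K_1$. Use unit $a_1$, $\theta=\delta$ and $\gamma=\eta^{a_1}$. A group with at least $K_1$ free members can reach every residue, so it is live.

Since the check is not tripped, such groups cover fewer than $\delta n$ nodes. The other groups contain at most $\delta n$ free nodes in total. Thus **at most $3\delta n$ free variables lie outside the chains.**

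**Step 2: Parallel branches.** Fix two of the chains, $C$ and $C'$. Cut $C\cup C'$, in topological order, into intervals as follows. The interval $I_1$ consists of the first node. The interval $I_{j+1}$ runs from the next unused node to the last node incomparable with some member of $I_1\cup\dots\cup I_j$. If no unused node has this property, $I_{j+1}$ consists of the next node alone.

Incomparable nodes lie in equal or consecutive intervals. Every incomparable pair therefore joins the two sides of one of the *cells*
$$(C\cap I_j,\ C'\cap I_j),\qquad(C\cap I_j,\ C'\cap I_{j+1}),\qquad(C'\cap I_j,\ C\cap I_{j+1}).$$

The sides of each cell can be named $X,Y$ so that no member of $Y$ is an ancestor of a member of $X$. For the last two kinds this follows from the topological order. For the first kind, suppose $I_j$ has more than one node. Its last node $z$ is incomparable with some $u$ in an earlier interval; say $u\in C$ and $z\in C'$. A relation $v\prec v'$ with $v\in C\cap I_j$ and $v'\in C'\cap I_j$ would give $u\prec v\prec v'\preceq z$, a contradiction.

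Over all pairs of chains, each node lies in at most $3w$ cells. The cell sizes $\ell=|X|+|Y|$ thus sum to at most $3wn$.

Put $g=\lceil w/\delta^2\rceil$. In a cell of size $\ell$, put $d=\lceil\ell/g\rceil$. For $i,k\in[g]$, let $X_i$ be the last $\min(id,|X|)$ nodes of $X$, and $Y_k$ the first $\min(kd,|Y|)$ nodes of $Y$. Call the cell *split* if some $X_i$ and $Y_k$ have no comparable pair between them and contain at least $d$ free nodes each.

*Claim.* In an unsplit cell, one can remove a suffix of $X$ and a prefix of $Y$, each with fewer than $2d$ free nodes, so that no incomparable pair remains.

If a side has fewer than $d$ free nodes, remove it. Otherwise take the least $i$ and $k$ for which $X_i$ and $Y_k$ have at least $d$ free nodes. Each has fewer than $2d$. As the cell is unsplit, $x\prec y$ for some $x\in X_i$ and $y\in Y_k$. Hence $X\setminus X_i\prec Y\setminus Y_k$, which proves the claim.

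We now build checks against split cells. Put $S=3w^2g^2$, $\theta_2=\delta/(2S)$ and $K_2=\lceil128/\theta_2\rceil$. Take $a_2$ and $L_0$ from Lemma 5, with $K=K_2$ and $\lambda=\eta/g$. Make one check for each pair of chains, kind of cell, parity of $j$, and pair $(i,k)$. There are at most $S$ of them.

The schedule of such a check lists, by increasing $j$, the sets $X_i\cup Y_k$ from those cells of size $\ell\ge L_0$ in which $X_i$ and $Y_k$ have no comparable pair between them. Each set emits, as singletons, the $\lfloor\ell/a_2\rfloor$ coordinates of $f$ applied to the values on $X_i$ and $Y_k$, padded with zeros. Use unit $a_2$, $\theta=\theta_2$ and $\gamma=1/(3K_2)$.

By Lemma 1, the two inputs are conditionally independent. If each has $d$ free nodes, their point probabilities are at most $(1-\eta)^d\le e^{-\lambda\ell}$. All the emitted alarms, at least $\ell/(2a_2)$ of them, are then live. Since no check is tripped, **the split cells of size at least $L_0$ have total size at most $\delta n$.**

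**Step 3: Finding a thick path.** For a positive integer $\Delta$, define in turn:

- $b=\lceil6w\Delta/\delta\rceil$;
- $t$, a multiple of $b$ so large that the bound of Lemma 4 satisfies $Ce^{-ct}\le\theta_3/(256e)$, where $\theta_3=\delta/(2^wt)$;
- $T=\lceil2t/\delta\rceil$;
- $L(\Delta)=\max(L_0,gT)$, which exceeds $\Delta$.

Iterating $\Delta\mapsto L(\Delta)$ from $1$ gives disjoint ranges $(\Delta,L(\Delta)]$. Among the first $\lceil3w/\delta\rceil$ ranges, there is one such that the cells with sizes in it have total size at most $\delta n$. Fix this $\Delta$, and write $L=L(\Delta)$. The choice does not depend on $U$. For the $b$ of the theorem we take the largest of the finitely many possible values, which can only increase $\sigma_b$.

Cut each chain into *segments* of $T$ consecutive nodes, leaving fewer than $T$ over. Let $\bar U$ be the union of the segments with at least $\delta T$ free nodes. By Step 1,
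$$|U\setminus\bar U|\le4\delta n+wT.\tag{4}$$
An interval of a chain with $m$ free nodes contains at most $m/\delta+2T$ nodes of $\bar U$.

Delete from $\bar U$:

- the nodes in cells with size in $(\Delta,L]$;
- the nodes in split cells of size above $L$;
- the nodes in the suffix and prefix given by the claim, for each unsplit cell of size above $L$.

An unsplit cell of size $\ell>L$ costs at most $4d/\delta+4T\le12\ell/(g\delta)\le12\delta\ell/w$ nodes. In total, at most $38\delta n$ nodes are deleted.

Every surviving incomparable pair lies in a cell of size at most $\Delta$. Each survivor is therefore incomparable with at most $3w\Delta$ other survivors. A node lying between two incomparable nodes in the topological order is incomparable with one of them. Hence fewer than $6w\Delta$ survivors lie between any two incomparable survivors.

Cut the original set $\bar U$, in topological order, into blocks $B_i$ of size $b$, ignoring an incomplete last block. From each block remove the deleted nodes, and then its last $6w\Delta$ survivors (all of them, if there are fewer). The nonempty remainders form a $b$-thick path. The second removal costs at most $\delta n$ nodes, so Lemma 2(1) gives
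$$\sum_i\sigma(B_i)\le\sigma_b(G)+39\delta n.\tag{5}$$

**Step 4: Counting along the thick path.** The blocks $B_i$ depend on $U$, whereas the checks must not. For every subset of the $w$ chains and every offset modulo $t$, cut the union of those chains, in topological order, into consecutive *windows* of $t$ nodes. This gives at most $2^wt$ schedules. Use unit $t$, $\theta=\theta_3$ and $\gamma=\eta^t$.

For a window $W$, take $D$ from Lemma 4. Put $\kappa=\theta_3/128$ and $K_3=\lceil(1+t\log_2q)/\kappa\rceil$. Among $K_3$ independent random translates of $D$, a given point lies in more than $\kappa K_3$ with probability at most
$$(e\mu(D)/\kappa)^{\kappa K_3}\le2^{-\kappa K_3}<q^{-t}.$$
So we can fix translates such that every point lies in at most $\kappa K_3$ of them. The window emits the set of indices of the translates containing its value.

Call $W$ *heavy* if $|U\cap W|$ exceeds the bound of Lemma 4. Then $U\cap W$ exposes $D$. It also exposes every translate, because strategies can be translated coordinatewise. By Lemma 1, a heavy window is live.

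Now cut $\bar U$ into consecutive runs of $t$ nodes, each a union of blocks $B_i$. Fewer than $t$ nodes are left over. Runs containing the first or last node of a segment cover at most $2tn/T\le\delta n$ nodes.

Every other run is one of the windows above, for the set of chains that it meets. Otherwise, some node $z\notin\bar U$ would lie between the ends of the run, on the same chain as a member $y$ of the run. An end of the segment of $y$ would lie between $y$ and $z$, possibly at $y$, and would belong to the run.

Since no check is tripped, the heavy windows cover at most $\delta n$ nodes. Adding the bounds for the remaining runs gives
$$|U\cap\bar U|\le\sum_i\sigma(B_i)+3\delta n+t.\tag{6}$$
For large $n$, inequalities (4), (5) and (6) imply (3). ∎

## 8 On Certain Control of Shallow Networks

When $h=o(n)$, the error term in Theorem 1(a) exceeds the main term. For certain control of binary networks it can be removed.

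We use the following theorem of Ellis, Ivan, and Leader (2024). There is a constant $c<1$ such that, for each $d\ge1$, the least density of a subset of $\{0,1\}^m$ meeting every $d$-dimensional subcube is at most $c^d$ in the limit $m\to\infty$. This density is nondecreasing in $m$, as one sees by restricting to the sparser of two opposite facets. So the bound holds for all $m\ge d$.

**Proposition 1.** *There is an absolute constant $C$ such that every binary $\eta$-positive CBN satisfies*
$$\eta h-\sqrt{h\ln(1/p)}\ \le\ n-\mathrm{dr}_0\ \le\ Ch/(1-p).$$

**Proof:** The first inequality is Theorem 1(c). For each layer, and each $d$ up to its size, fix a set as above. The *score* of a layer is the largest $d$ whose set contains the layer's value, or zero if there is none. Under $\mu$, the total score has mean at most $Ch$, where $C=\sum_ddc^d$. After a suitable translation of the sets, the same holds under the law of the CBN. By Markov's inequality, the target "total score at most $Ch/(1-p)$" has probability at least $p$.

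Under any intervention, given the earlier layers and the drivers of the current layer, its free variables take every pattern with positive probability. The total score is thus at least $|U|$ with positive probability. ∎

## 9 Related Work

Structural controllability goes back to Lin (1974), and Liu, Slotine, and Barabási (2011) used it to count drivers. Chan and Shachter (1992) studied it for deterministic nodes of influence diagrams. Our model of intervention is that of Nobandegani and Psaromiligkos (2015). Lee and Bareinboim (2020) and Simoes et al. (2025) identify interventions and observations that can be discarded from the graph alone. They do not count the drivers needed for a likely target.

For fair bits, the problem belongs to the study of influential coalitions. Drivers that see all other bits need only $O(n/\log n)$ positions at constant error (Kahn, Kalai, and Linial 1988). On a total order, $O(\sqrt n)$ interventions suffice if their positions may be chosen during the process (Lichtenstein, Linial, and Saks 1989).

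The closest lower bound we know is due to Chattopadhyay, Gurumukhani, Ringach, and Servedio (2024). For a total order and positions fixed in advance, they give an explicit function that resists $\Omega(n/\log n)$ drivers, in both directions. Our targets are non-explicit and protect one prescribed outcome. In return, Theorem 1 gives the leading constant for every DAG. We know of no earlier result of this kind for general partial orders.

Several of our tools are borrowed. On a binary chain, spare sets are the order-shattered sets of Anstee, Rónyai, and Sali (2002). Calculation (1) extends their counting identity, which is also related to random-turn games (Peres et al. 2007). Modular sums of free bits appear in Kamp and Zuckerman (2007). The Appendix combines the lightest-bin rule of Feige (1999), selection by samplers (Russell and Zuckerman 2001), a tree of committees (King et al. 2006), and F. Riesz's rising-sun argument.

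## 10 Conclusion

In positive CBNs with likely targets and vanishing error, the longest directed path determines the number of variables that can be left alone, up to constant factors and $o(n)$. For uniform mechanisms, the heaviest thick path determines it up to $o(n)$ alone. We have not determined the leading constant for non-uniform mechanisms, or the trade-off at a fixed error such as $\varepsilon=0.01$. The $\varepsilon$ supplied by our proof is extremely small.

## References

- Anstee, R. P.; Rónyai, L.; and Sali, A. 2002. Shattering news. *Graphs and Combinatorics* 18.
- Chan, B. Y., and Shachter, R. D. 1992. Structural controllability and observability in influence diagrams. *UAI*.
- Chattopadhyay, E.; Gurumukhani, M.; Ringach, N.; and Servedio, R. A. 2024. Condensing and extracting against online adversaries. arXiv:2411.04115.
- Chor, B., and Goldreich, O. 1988. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* 17.
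- Ellis, D.; Ivan, M.-R.; and Leader, I. 2024. Turán densities for daisies and hypercubes. *Bull. London Math. Soc.* 56.
- Feige, U. 1999. Noncryptographic selection protocols. *FOCS*.
- Kahn, J.; Kalai, G.; and Linial, N. 1988. The influence of variables on Boolean functions. *FOCS*.
- Kamp, J., and Zuckerman, D. 2007. Deterministic extractors for bit-fixing sources and exposure-resilient cryptography. *SIAM J. Comput.* 36.
- King, V.; Saia, J.; Sanwalani, V.; and Vee, E. 2006. Scalable leader election. *SODA*.
- Lee, S., and Bareinboim, E. 2020. Characterizing optimal mixed policies: Where to intervene and what to observe. *NeurIPS*.
- Lichtenstein, D.; Linial, N.; and Saks, M. 1989. Some extremal problems arising from discrete control processes. *Combinatorica* 9.
- Lin, C.-T. 1974. Structural controllability. *IEEE Trans. Automatic Control* 19.
- Liu, Y.-Y.; Slotine, J.-J.; and Barabási, A.-L. 2011. Controllability of complex networks. *Nature* 473.
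- Mirsky, L. 1971. A dual of Dilworth's decomposition theorem. *Amer. Math. Monthly* 78.
- Nobandegani, A. S., and Psaromiligkos, I. N. 2015. Probabilistic structural controllability in causal Bayesian networks. arXiv:1512.01885.
- Peres, Y.; Schramm, O.; Sheffield, S.; and Wilson, D. B. 2007. Random-turn Hex and other selection games. *Amer. Math. Monthly* 114.
- Russell, A., and Zuckerman, D. 2001. Perfect information leader election in $\log^*n+O(1)$ rounds. *J. Comput. Syst. Sci.* 63.
- Simoes, F. N. F. Q.; Feigenbaum, I.; Dastani, M.; and van Ommen, T. 2025. The minimal search space for conditional causal bandits. arXiv:2502.06577.

## Appendix

The notation below is independent of that in the proof of Theorem 1.

### A Sampler

**Lemma A.1.** *Let $\Sigma$ and $P$ be nonempty finite sets, $m\ge1$ and $0<\tau<1$. There is a map $J:\Sigma\to P^m$ such that, for every $\varphi:[m]\times P\to[0,1]$ with mean $\bar\varphi$, fewer than $m|P|$ seeds $y\in\Sigma$ satisfy*
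$$\frac1m\sum_{i=1}^m\varphi(i,J_i(y))<(1-\tau)\bar\varphi-\frac{1+\ln|\Sigma|}{\tau m}.$$

**Proof:** Choose all $J_i(y)$ independently and uniformly, and put $M=m|P|$. Suppose $M$ seeds satisfy the inequality for some $\varphi$. The sum of their inequalities is affine in $\varphi$, so it also holds for some zero-one $\varphi$.

Fix such a function and $M$ seeds. The sum $Y$ of the $Mm$ sampled values has $\mathbb Ee^{-\tau Y}\le e^{-\tau(1-\tau)\mathbb EY}$. By Markov's inequality, the summed inequality holds with probability at most $(e|\Sigma|)^{-M}$. There are at most $(2|\Sigma|)^M$ choices, and $(2/e)^M<1$. ∎

### Proof of Lemma 3

The alarms will be used to shrink long lists of positions, in stages, to a list of bounded size. That list casts the veto.

**Parameters.** Replace $\theta$ by the largest power of two not exceeding it. Put $\alpha=\theta/4$, $\kappa=\alpha/16$ and $B=16/\theta$. Every alarm has size at most $\kappa K$. Take a power of two $Z$ with $\kappa\gamma Z\ge2$, and put
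$$R=BZ^4,\qquad m_t=Z^t,\qquad s_t=\kappa^tm_t.$$

Below, $C$ denotes constants depending only on $K,\theta,\gamma$. The integer $t_0$ is large in terms of these and $\beta$. Let $c$ be the largest power of $R$ with $4B^2c\le N$, and write $c=R^{t_1-t_0}$. For large $N$ we have $t_1\ge2t_0$. Positions beyond $N$ carry empty alarms and are not live.

**Trees and windows.** Cover $\{0,\dots,N-1\}$ by consecutive ranges of $c$ integers. There are at most $C$ ranges, and we build one tree on each. The root has level $t_0$. A node at level $t<t_1$ has $R$ children, which divide its range equally. The leaves, at level $t_1$, are single points. Above the root we place a *cap*, at level $t_0-1$, with the same range.

Put $e_t=cB^{t_0-t}$. A non-leaf at level $t$, including the cap, whose range starts at $a$ has the window $(a+3e_t,\ a+(B+3)e_t]$. The leaf $a$ has the window $(a,a+s_{t_1}]$.

Ranges at level $t$ have length at most $e_t$. Also, $(B+3)e_{t+1}\le2e_t$ and $s_{t_1}\le Z^{2t_1}\le e_{t_1}$. Hence every window ends before the window of its parent begins.

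Divide each window at level $t-1$ into $m_t$ equal parts. Their length $d_t=Be_{t-1}/m_t$ is an integer, and $d_t\ge Z^{t_1}\ge Bt$.

**Lists.** A *candidate* specifies, for each $t\in\{t_0,\dots,t_1\}$, a tuple of $t$ distinct elements of $[d_t]$. The set $\Omega$ of candidates has $\ln|\Omega|\le Ct_1^3$. Each node at level $t\ge t_0$ will hold a list of $m_t$ candidates.

The candidate in slot $i$ *occupies* the $t$ positions named by its level-$t$ tuple within part $i$ of the parent's window. The slot belongs to *bin* $y\in[K]^t$ if, for every $r$, the alarm at its $r$th position contains $y_r$. Each slot belongs to at most a $\kappa^t$ fraction of the bins. So a least populated bin, with ties broken by a fixed rule, has at most $s_t$ slots. This set of slots is the node's *report*. There are at most $(e/\kappa^t)^{s_t}$ possible reports.

A node at level $t$ obtains its list from Lemma A.1, with $m=m_t$ and $\tau=2^{-t}$:

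- For a leaf, the pool $P$ is $\Omega$, and the seed is the sequence of alarms in its window.
- For any other node, the pool indexes the entries of its children's lists, and the seed is the tuple of their reports.

In both cases $1+\ln|\Sigma|\le Cts_t$. The additive term of Lemma A.1 is therefore at most
$$Ct2^t\kappa^t\le2^{-t}\alpha^t.\tag{7}$$

**The veto set.** For each root, fix a bin whose expected population under $\mathbb P_0$ is at most $s_{t_0}$. Let $\mathcal V$ be the event that, for some root, this bin has at least $2^{t_0}s_{t_0}$ slots. Markov's inequality gives $\mathbb P_0(\mathcal V)\le C2^{-t_0}\le\beta$.

Now fix a random alarm sequence whose set $\Lambda$ of live positions has size at least $\theta N$.

**Good starting points.** Call $a\in\{0,\dots,N-1\}$ *sunny* if
$$|\Lambda\cap(a,a+r]|\ge\theta r/2\qquad\text{for all }1\le r\le2B^2c.$$
Walk from $0$, advancing by one at a sunny point and by a violating $r$ elsewhere, until reaching or passing $N$. The walk ends before $3N/2$. So $|\Lambda|$ is at most the number of sunny points plus $3\theta N/4$, and there are at least $\theta N/4$ sunny points.

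Let $w(v)$ be the sunny fraction of the range of a node $v$. The roots' ranges have total size at most $2N$, so some root has $w\ge\theta/8$. We work in its tree.

For a node $u$ at level $t(u)\ge t_0$, let $g_u(i,\omega)$ indicate that the candidate $\omega$, placed in slot $i$ of $u$, occupies only live positions. Let $\bar g_u(\omega)$ be its average over $i$.

Suppose the range of $u$ contains a sunny point, and write $t=t(u)$. The window of its parent then has live density at least $\theta/2-3/B$. In a part of live density $\rho$, a uniform tuple is entirely live with probability at least $\max(\rho-t/d_t,0)^t$. By convexity,
$$\mathbb E_{\omega\in\Omega}\,\bar g_u(\omega)\ge(\theta/2-4/B)^{t}=\alpha^{t(u)}.\tag{8}$$

**The invariant.** Let $v$ be a node at level $t$ with list $(\omega_i)$. Its *tests* are $\varphi_v=g_v$ and, for each $u$ strictly above $v$ up to the root, $\varphi_u(i,\omega)=\bar g_u(\omega)$. Call $v$ *accurate* if each of its tests satisfies
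$$\frac1{m_t}\sum_i\varphi_u(i,\omega_i)\ge\big(w(v)-6\cdot2^{-t}\big)\alpha^{t(u)}.$$
This is automatic when $w(v)\le6\cdot2^{-t}$.

Consider a sunny leaf. By (7), (8) and Lemma A.1, at most $t_1m_{t_1}|\Omega|$ seeds make it inaccurate. A live alarm equals any given set with conditional probability at most $1-\gamma$, because every possible alarm omits some label. Each seed thus has probability at most $\exp(-\gamma\theta s_{t_1}/2)$. Since $s_{t_1}\ge2^{t_1}$ and there are at most $R^{t_1}$ leaves, all leaves are accurate with probability at least $3/4$.

Next let $v$ have level $t<t_1$ and $w(v)>6\cdot2^{-t}$. Condition on a history up to the start of its window in which all its children are accurate. The pool and the tests on it are now fixed. The test for $u$ has mean at least $(w(v)-3\cdot2^{-t})\alpha^{t(u)}$ over slots and pool entries. By (7) and Lemma A.1, at most $tRm_tm_{t+1}$ seeds make $v$ inaccurate.

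Some child has sunny fraction at least $w(v)$. Being accurate, it has at least
$$3\cdot2^{-t}\alpha^{t+1}m_{t+1}\ge2s_{t+1}$$
slots that occupy only live positions. Any prescribed report omits at least $s_{t+1}$ of these slots. For that report to occur, some bin must contain none of the omitted ones.

Fix a bin. The positions of these slots are distinct, and each contains its required label with conditional probability at least $\gamma$. The indicators of these events therefore dominate independent Bernoulli($\gamma$) variables. Taking a union over bins, every report of this child, and hence every seed of $v$, has probability at most
$$K^{t+1}(1-\gamma^{t+1})^{s_{t+1}}\le K^{t+1}e^{-2^{t+1}}.$$

Level $t$ has at most $R^t$ nodes. So the probability that some non-leaf is inaccurate while all its children are accurate is at most $\sum_{t\ge t_0}C^te^{-2^t}<1/4$. The root is thus accurate with probability at least $1/2$.

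**Casting the veto.** An accurate root has at least
$$(\theta/8-6\cdot2^{-t_0})\,16^{t_0}s_{t_0}\ge2^{t_0}s_{t_0}$$
slots that occupy only live positions. Its list is determined before the window of the cap begins. All these slots then fall in the designated bin with conditional probability at least $\gamma^{t_0m_{t_0}}$. Hence $\mathcal V$ has probability at least $\varepsilon=\frac12\gamma^{t_0m_{t_0}}$, which does not depend on $N$. ∎
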